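\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\kk}{{\boldsymbol{k}}}
\newcommand{\al}{{\boldsymbol{\alpha}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wQ}{\widetilde Q}

\title{Minimax rates of quasi-Monte Carlo with importance sampling\\ for unbounded integrands, up to the critical growth}
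\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized estimation of $\E[h(W)]$, where $W$ is standard normal on $\R^d$ and the mixed derivatives of $h$ of order at most $r\ge1$ in each variable are bounded by $\exp\{M|\x|^2\}$. For $r=1$ and $M<1/2$, Ouyang, Wang and He obtained a root mean squared error of $n^{-3/2}$ times a power of $\log n$ from $n$ function values. We determine the minimax error over all randomized algorithms, for every $n$ and every $M\in(0,1/2)$, up to constants depending only on $d$ and $r$. For $n\ge(1-2M)^{-d}$ its order is $(1-2M)^{-d(r+1)/2}n^{-r-1/2}$, with no logarithm, and for smaller $n$ it is $n^{-r/2}$ times an explicit logarithmic factor. The critical case $M=1/2$ is solvable exactly when $r\ge2$, with error of order $n^{-r/2}(\log n)^{(d-1)(r+1)/2}$. An unbiased randomized quasi-Monte Carlo estimator with importance sampling attains these rates. For each proposal satisfying a mild regularity condition, we also find the order of the best worst case variance of unbiased linear rules that use it. When $M=1/2$ and $d,r\ge2$, the best proposal with independent components loses a factor of exact order $(\log n)^{r/2}$.
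\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized quasi-Monte Carlo (RQMC) rules estimate integrals over $[0,1]^d$ without bias, and for smooth integrands they converge much faster than Monte Carlo. Scrambled nets with $n$ points have a root mean squared error (RMSE) of $O(n^{-3/2}(\log n)^{(d-1)/2})$ \cite{owen2008}. Ullrich \cite{ullrich} proved that the randomized Frolov rule of Krieg and Novak \cite{kn} has the optimal RMSE $O(n^{-r-1/2})$ for mixed smoothness $r$.

Applications often ask instead for $I(h)=\E[h(W)]$, with $W$ standard normal on $\R^d$ and $h$ unbounded. Let $G_e(M,B,2)$ be the class of functions whose mixed derivatives of order at most one in each variable are continuous and bounded by $Be^{M|\x|^2}$. For $M<1/2$, the analysis of Owen \cite{owen2006} gives a mean error of $O(n^{-1+2M+\varepsilon})$ on this class; see also He et al.\ \cite{hzw}. Ouyang, Wang and He \cite[Section 5.3]{owh} showed that importance sampling (IS) does much better. Their estimator $\widehat I_n$ uses a scrambled net and a product of $t$-distributions with $\nu_j\ge3$ degrees of freedom. With $\nu=\max_j\nu_j$, it satisfies
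\begin{equation}\label{eq:owh}
\sup_{h\in G_e(M,B,2)}\E\big[(\widehat I_n-I(h))^2\big]=O\big(n^{-3}(\log n)^{(\nu+2)d}\big),\qquad M<1/2 .
\end{equation}
The bound does not say how the difficulty of the problem grows as $M\to1/2$, or how large $n$ must be before the fast rate can begin. The choice of the proposal is left as a question in \cite{owh}.

Optimal rates have mostly been studied in Gaussian Sobolev spaces. D\~ung and Nguyen \cite{dn} and Kazashi et al.\ \cite{ksg} constructed deterministic rules of the optimal order $n^{-r}(\log n)^{(d-1)/2}$. In one dimension, Goda et al.\ \cite{gks} identified the randomized rate $n^{-r-1/2}$ up to a logarithm, and Suzuki et al.\ \cite{shk} reduced the problem to a periodic one by a M\"obius map. D\~ung \cite{dung} found that the deterministic exponent is halved when the derivatives are only integrable against the Gaussian weight. For one fixed $M<1/2$, a natural route to the order $n^{-r-1/2}$ is to combine the change of variables of \cite{shk,ksg} with Ullrich's theorem. We obtain that order too, but our main contribution is the behaviour in $M$ and in the proposal.

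On the IS side, Pan et al.\ \cite{poh1,poh2} designed proposals with dimension-independent error bounds, at RMSE rates up to $n^{-1+\varepsilon}$. Chen et al.\ \cite{cxdw} treated the case where the ratio of $h$ to the proposal density reaches the growth $e^{|\x|^2/2}$, as happens for normal proposals. Here we allow that growth in the bound on $h$ and its derivatives. Conditions on a weight that preserve the rate of a bounded interval appear in the average case theory of \cite{prw}. Bandoni et al.\ \cite{brs} bounded the error of kernel quadrature in isotropic Sobolev spaces by a functional of the design density, and minimized it by a power of the target. The functional $J(g)$ in Section~\ref{sec:choice} is an analogue of theirs.

In this paper we find the exact order of the minimax RMSE, jointly in $n$ and $M$. Suppose that the mixed derivatives of order at most $r$ in each variable are bounded by $e^{M|\x|^2}$, where $0<M\le1/2$, and $r\ge2$ if $M=1/2$. Put $n_*=(1-2M)^{-d}\in(1,\infty]$. Theorem~\ref{thm:main} states that the minimax RMSE equals
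\begin{equation}\label{eq:rate}
\mathcal R(n,M)=\begin{cases}
n_*^{(r+1)/2}\,n^{-r-1/2}, & n\ge n_*,\\[2pt]
n^{-1/2}\big(1+\log(n_*/n)\big)^{d}, & n<n_*,\ r=1,\\[2pt]
n^{-r/2}\big(1+\log\min\{n,n_*/n\}\big)^{(d-1)(r+1)/2}, & n<n_*,\ r\ge2,
\end{cases}
\end{equation}
up to constants depending only on $d$ and $r$. The lower bound covers adaptive, nonlinear and biased algorithms. On the class in \eqref{eq:owh}, the best mean squared error is thus of order $B^2(1-2M)^{-2d}n^{-3}$ for $n\ge n_*$, and at least of order $B^2/n$ before that.

We derive \eqref{eq:rate} from a formula valid for general growth envelopes of Gaussian type (Theorem~\ref{thm:minimax}). It also gives a necessary and sufficient condition for the rate $n^{-r-1/2}$. Theorem~\ref{thm:proposal} determines what unbiased linear rules can achieve with a given, mildly regular proposal. Theorem~\ref{thm:product} shows that product proposals, the kind used in \cite{owh,poh1,poh2}, are not optimal when $M=1/2$ and $d,r\ge2$.

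Our estimator is not the scrambled net estimator of \cite{owh}, and its weights are unequal. It applies randomized Frolov rules locally through a partition of unity, an assembling idea used for deterministic rules in \cite{dn}. The minimax lower bound uses Bakhvalov's random signs \cite{bakh}. Three further ingredients make the bounds match. The growth condition forces the lower order derivatives to be smaller than assumed. The cells have width about $1/(1+|x_j|)$ in direction $j$. Finally, cells that receive less than one point on average are sampled at random in the upper bound and merged into groups in the lower bound.

Section~\ref{sec:pre} fixes notation and recalls the Frolov rule. Section~\ref{sec:growth} treats the growth classes. Section~\ref{sec:method} defines and analyses the estimator. Section~\ref{sec:is} contains the lower bounds, the main theorem and the comparison of proposals, and Section~\ref{sec:concl} concludes. One integral is evaluated in the Appendix.

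\section{Preliminaries}\label{sec:pre}

Fix integers $d,r\ge1$. We write $|\x|$ for the Euclidean norm, $\varphi$ for the density of $W$, and
\[
\br{s}=1+|s|,\qquad \Pi(\x)=\prod_{j=1}^d\br{x_j}.
\]
A multi-index $\al$ always ranges over $\{0,\dots,r\}^d$. Let $\mathcal S_r$ be the set of functions on $\R^d$ for which all the derivatives $D^\al h$ exist and are continuous. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $r$ and the number $K$ of Definition~\ref{def:env}.

\subsection{Randomized algorithms and importance sampling}

The minimax RMSE of a class $G$ is
\[
e_n(G)=\inf_A\,\sup_{h\in G}\big(\E[(A(h)-I(h))^2]\big)^{1/2}.
\]
The infimum is over all measurable randomized algorithms that use at most $n$ values of $h$, at points that may be chosen adaptively. Only evaluations of $h$ are counted. A \emph{proposal} is an almost everywhere positive probability density on $\R^d$.

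\begin{definition}
Let $g$ be a proposal and $n>0$. A \emph{$(g,n)$-rule} is a finite sum $A(h)=\sum_ia_ih(X_i)$, with random nodes and weights that do not depend on $h$, such that $\E[A(h)]=I(h)$ for all $h\in C_c^\infty(\R^d)$ and
\[
\E\big[\#\{i:X_i\in E\}\big]\le n\int_Eg\quad\text{for every Borel set }E .
\]
\end{definition}

The IS estimator $n^{-1}\sum_{i=1}^n(h\varphi/g)(X_i)$ is a $(g,n)$-rule whenever each $X_i$ has density $g$, whatever the dependence between the nodes. This includes the estimator in \eqref{eq:owh}, with any RQMC point set in place of the scrambled net.

\subsection{Randomized Frolov rules}

The next lemma is Ullrich's theorem \cite{ullrich}, normalized so that the number of nodes never exceeds $m$. We repeat his argument for completeness.

\begin{lemma}\label{lem:frolov}
For every integer $m\ge1$ there is a random linear rule $\mathcal L_m$, not depending on $r$, with at most $m$ nodes, all in $(0,1)^d$. The expected number of nodes in a Borel set $E$ is $\lesssim m\vol(E)$. If $F\in\mathcal S_r$ vanishes outside $(0,1)^d$, then
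\[
\E[\mathcal L_m(F)]=\int F,\qquad \Var(\mathcal L_m(F))\lesssim m^{-2r-1}\|D^{(r,\dots,r)}F\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda\subset\R^d$ be a lattice with $\prod_j|z_j|\ge1$ for all nonzero $\boldsymbol z\in\Lambda$ \cite{frolov}. Its dual satisfies $\prod_j|\xi_j|\ge\kappa$ for all nonzero $\bxi\in\Lambda^*$ and some $\kappa>0$ \cite[Lemma 3.1]{skr}. Let $U$ be diagonal with independent entries uniform on $[1/2,1]$, and put $\Lambda_m=m^{-1/d}U^{-1}\Lambda$. Given $U$, let $\boldsymbol v$ be uniform on a fundamental cell of $\Lambda_m$. Define
\[
\mathcal L_m(F)=\det(\Lambda_m)\sum_{\y\in(\Lambda_m+\boldsymbol v)\cap(0,1)^d}F(\y).
\]
Distinct nodes satisfy $\prod_j|y_j-y_j'|\ge1/m$, so each of the $m$ slabs $[\frac{i-1}m,\frac im)\times(0,1)^{d-1}$ contains at most one. Given $U$, the expected number of nodes in $E$ is at most $\vol(E)/\det\Lambda_m\lesssim m\vol(E)$.

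As a periodic function of $\boldsymbol v$, the rule has Fourier coefficients $\widehat F(m^{1/d}U\bxi)$, $\bxi\in\Lambda^*$. So it is unbiased given $U$. Parseval's identity and a change of variables give
\[
\Var(\mathcal L_m(F))=\sum_{\bxi\in\Lambda^*\setminus\{0\}}\E|\widehat F(m^{1/d}U\bxi)|^2
=\frac{2^d}m\int_{\R^d}|\widehat F(\bet)|^2\sum_{0\ne\bxi\in\Lambda^*\cap R(\bet)}\frac1{\prod_j|\xi_j|}\,d\bet ,
\]
where $R(\bet)$ is the box with opposite corners $m^{-1/d}\bet$ and $2m^{-1/d}\bet$. Its volume is $a=\prod_j|\eta_j|/m$. Cutting it into slabs of volume less than $\kappa$ shows that it contains at most $1+a/\kappa$ points of $\Lambda^*$. The nonzero ones satisfy $\max\{\kappa,a\}\le\prod_j|\xi_j|\le2^da$. The inner sum is therefore at most $2/\kappa$, and it vanishes unless $\prod_j|\eta_j|\ge2^{-d}\kappa m$. Hence the variance is $\lesssim m^{-2r-1}\int|\widehat F|^2\prod_j|\eta_j|^{2r}$, and Plancherel's theorem finishes the proof.
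\end{proof}

\section{Growth conditions}\label{sec:growth}

\begin{definition}\label{def:env}
Let $K\ge1$. A positive function $\omega\in C^1(\R^d)$ is a \emph{$K$-envelope} if, for all $j$ and all $\x$ with $x_j\neq0$,
\begin{equation}\label{eq:env}
|x_j|/K-K\le\sgn(x_j)\,\partial_j\log\omega(\x)\le K\br{x_j}.
\end{equation}
Its \emph{growth class} is $G^r(\omega)=\{h\in\mathcal S_r:|D^\al h|\le\omega\text{ for all }\al\}$. We write $\psi=\omega\varphi$, and call $\omega$ \emph{admissible} if $\int\psi\,\Pi^{-r}<\infty$.
\end{definition}

For $M>0$, the function $\omega_M(\x)=e^{M|\x|^2}$ is a $K$-envelope with $K=\max\{2M,1/(2M)\}$, and $G_e(M,B,2)=B\cdot G^1(\omega_M)$. It is admissible if and only if $M<1/2$, or $M=1/2$ and $r\ge2$. Another $K$-envelope is $e^{|\x|^2/2}(1+|\x|^2)^{-a/2}$, with $a\ge0$ and $K=1+a$.

Although all derivatives are given the same bound, only the highest one can be as large as $\omega$ far from the coordinate hyperplanes.

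\begin{lemma}\label{lem:gain}
Let $\omega$ be a $K$-envelope and $h\in G^r(\omega)$. For every $\al$,
\begin{equation}\label{eq:gain}
|D^\al h(\x)|\lesssim\omega(\x)\prod_{j}\br{x_j}^{\alpha_j-r},\qquad
|D^\al(h\varphi)(\x)|\lesssim\psi(\x)\prod_{j}\br{x_j}^{\alpha_j-r}.
\end{equation}
\end{lemma}

\begin{proof}
First let $d=1$. Take $0\le s\le x$ and $0\le b\le r$, and put $a(x)=x/(2K)-K-r$. By \eqref{eq:env}, $\log(\omega(x)/\omega(s))\ge(x-s)(x/(2K)-K)$. Since $\br x/\br s\le e^{x-s}$, we get
\[
\omega(s)\br s^{-b}\le\omega(x)\br x^{-b}e^{-(x-s)a(x)} .
\]
We have $a(x)\ge x/(4K)$ for $x\ge4K(K+r)$, and the exponential is bounded for smaller $x$. Hence
\[
\omega(0)+\int_0^x\omega(s)\br s^{-b}\,ds\lesssim\omega(x)\br x^{-b-1},
\]
and the same holds on the negative half-line. Now use $h^{(i)}(x)=h^{(i)}(0)+\int_0^xh^{(i+1)}$ for $i=r-1,\dots,0$ in turn. This gives $|h^{(i)}(x)|\lesssim\omega(x)\br x^{i-r}$.

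For general $d$, suppose that $|D^\al h|\le C\omega\prod_{j<l}\br{x_j}^{\alpha_j-r}$ for all $\al$, which is true for $l=1$. Freeze $x_j$ and $\alpha_j$ for $j\ne l$. The right hand side is then a one-dimensional $K$-envelope in $x_l$ that does not depend on $\alpha_l$. The case $d=1$ gives the same statement for $l+1$, and $d$ such steps prove the first bound. The second follows from Leibniz's rule and $|D^\al\varphi|\lesssim\varphi\prod_j\br{x_j}^{\alpha_j}$.
\end{proof}

In particular, $I(h)$ exists on $G^r(\omega)$ when $\omega$ is admissible. Remark~\ref{rem:adm} shows that admissibility is also necessary.

\section{The localized RQMC method}\label{sec:method}

\subsection{Partition of unity}

Let $t_i=\sgn(i)\sqrt{|i|}$ for $i\in\Z$. For $\kk\in\Z^d$ define a cell and a larger box by
\[
Q_\kk=\prod_j[t_{k_j},t_{k_j+1}),\qquad \wQ_\kk=\prod_j(t_{k_j-1},t_{k_j+1}).
\]
The cells partition $\R^d$ and have sides at most $1$. Each point lies in at most $2^d$ boxes. For $\x\in\wQ_\kk$ we have $\br{x_j}\asymp\br{k_j}^{1/2}$, and the $j$th sides of $Q_\kk$ and $\wQ_\kk$ are $\asymp\br{x_j}^{-1}$. By \eqref{eq:env}, $|\partial_j\log\omega|\le K\br{x_j}$, so $\omega$ varies by a bounded factor on each $\wQ_\kk$. The same is true of $\varphi$ and $\Pi$. Thus, for $\x\in\wQ_\kk$,
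\begin{equation}\label{eq:cell}
\vol(Q_\kk)\asymp\vol(\wQ_\kk)\asymp\Pi(\x)^{-1},\qquad
w_\kk:=\int_{Q_\kk}\psi\,\Pi^{-r}\asymp\psi(\x)\Pi(\x)^{-r-1}.
\end{equation}
Admissibility means that $\sum_\kk w_\kk<\infty$.

Fix a nondecreasing $S\in C^\infty(\R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
S_i(s)=S\Big(\frac{s-t_i}{t_{i+1}-t_i}\Big),\qquad \chi_\kk(\x)=\prod_j\big(S_{k_j-1}(x_j)-S_{k_j}(x_j)\big).
\]
The $\chi_\kk$ are nonnegative and sum to one. Each vanishes outside $\wQ_\kk$ and satisfies $|D^\al\chi_\kk|\lesssim\prod_j\br{x_j}^{\alpha_j}$. Let $T_\kk$ be the increasing coordinatewise affine map taking $(0,1)^d$ onto $\wQ_\kk$, and set
\[
F_\kk=\vol(\wQ_\kk)\,(\chi_\kk h\varphi)\circ T_\kk .
\]

\begin{lemma}\label{lem:local}
Let $\omega$ be an admissible $K$-envelope and $h\in G^r(\omega)$. Then $F_\kk\in\mathcal S_r$ vanishes outside $(0,1)^d$, $\|D^\al F_\kk\|_\infty\lesssim w_\kk$ for all $\al$, and $I(h)=\sum_\kk\int F_\kk$ with absolute convergence.
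\end{lemma}

\begin{proof}
By \eqref{eq:gain} and Leibniz's rule, $|D^\al(\chi_\kk h\varphi)|\lesssim\psi\,\Pi^{-r}\prod_j\br{x_j}^{\alpha_j}$. Composition with $T_\kk$ contributes a factor $\asymp\prod_j\br{x_j}^{-\alpha_j}$, so the bound follows from \eqref{eq:cell}. The other statements follow from the properties of $\chi_\kk$ and from $\sum_\kk w_\kk<\infty$.
\end{proof}

\subsection{Error analysis for the localized method}

Let $g$ be a proposal, let $n\ge1$ be an integer, and put $p_\kk=\int_{Q_\kk}g$. Call $\kk$ \emph{heavy} if $np_\kk\ge1$ and \emph{light} otherwise. Let $P=\sum_{\kk\text{ light}}p_\kk>0$ and $m_0=\lceil nP\rceil$. Draw light indices $\kk_1,\dots,\kk_{m_0}$ with probabilities $p_\kk/P$, and points $\y_1,\dots,\y_{m_0}$ uniformly from $(0,1)^d$. The \emph{localized RQMC estimator} is
\begin{equation}\label{eq:est}
\widehat I_{n,g}(h)=\sum_{\kk\text{ heavy}}\mathcal L_{\lfloor np_\kk\rfloor}(F_\kk)+\frac P{m_0}\sum_{i=1}^{m_0}\frac{F_{\kk_i}(\y_i)}{p_{\kk_i}},
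\end{equation}
where all lattice rules and all draws are independent. The $\chi_\kk$ play the role of the weighting functions in multiple importance sampling \cite{vg}. Once $g$ is chosen, the estimator requires no knowledge of $\omega$ or $r$.

Let $\theta(s)=s^{-1}(1+s)^{-2r}$. This function is decreasing and log-convex, hence convex, and $\theta(\lambda s)\ge\lambda^{-2r-1}\theta(s)$ for $\lambda\ge1$. Define
\begin{equation}\label{eq:V}
\Sigma_n(g)=\sum_\kk w_\kk^2\,\theta(np_\kk),\qquad
V_n(g)=\int_{\R^d}\frac{\psi^2}{ng\,(\Pi+ng)^{2r}} .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\omega$ be an admissible $K$-envelope and $g$ any proposal. The estimator $\widehat I_{n,g}$ uses at most $n$ values of $h$, is unbiased on $G^r(\omega)$, and satisfies
\[
\sup_{h\in G^r(\omega)}\Var(\widehat I_{n,g}(h))\lesssim\Sigma_n(g)\lesssim V_n(g).
\]
\end{theorem}

\begin{proof}
The number of values is at most $\lfloor n(1-P)\rfloor+\lceil nP\rceil=n$. Lemmas~\ref{lem:frolov} and~\ref{lem:local} give unbiasedness. They also show that a heavy index contributes a variance $\lesssim w_\kk^2(np_\kk)^{-2r-1}\asymp w_\kk^2\theta(np_\kk)$. The variance of the second term of \eqref{eq:est} is at most
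\[
\frac P{m_0}\sum_{\kk\text{ light}}\frac{\|F_\kk\|_2^2}{p_\kk}\lesssim\sum_{\kk\text{ light}}\frac{w_\kk^2}{np_\kk}\asymp\sum_{\kk\text{ light}}w_\kk^2\,\theta(np_\kk).
\]
Independence gives the first inequality. By \eqref{eq:cell}, the integrand of $V_n(g)$ on $Q_\kk$ is
\begin{equation}\label{eq:jensen}
\psi^2\,\Pi^{-2r-1}\theta(ng/\Pi)\asymp\frac{w_\kk^2}{\vol(Q_\kk)}\,\theta\big(ng\vol(Q_\kk)\big).
\end{equation}
By Jensen's inequality, the integral of the right hand side over $Q_\kk$ is at least $w_\kk^2\theta(np_\kk)$.
\end{proof}

\section{Optimal importance sampling}\label{sec:is}

\subsection{Lower bound for a given proposal}

Both lower bounds use the same test functions.

\begin{lemma}\label{lem:bump}
Let $\omega$ be a $K$-envelope, and cut $Q_\kk$ into $m$ congruent slabs along the first coordinate. For each slab $E$ there is a nonnegative $b_E\in C_c^\infty(\R^d)\cap G^r(\omega)$, supported in the interior of $E$, with $I(b_E)\asymp w_\kk m^{-r-1}$.
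\end{lemma}

\begin{proof}
Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $b\ge0$ and $|D^\al b|\le1$ for all $\al$. Let $T_E$ map the unit cube onto $E$, affinely in each coordinate, and put
\[
b_E=\Big(\inf_{Q_\kk}\omega\Big)\vol(E)^r\;b\circ T_E^{-1}.
\]
The sides $\ell_j$ of $E$ are at most $1$, so $|D^\al b_E|\le\omega\prod_j\ell_j^{r-\alpha_j}\le\omega$. For $\x\in Q_\kk$, \eqref{eq:cell} gives $I(b_E)\asymp\psi(\x)\vol(E)^{r+1}\asymp w_\kk m^{-r-1}$.
\end{proof}

\begin{remark}\label{rem:adm}
Every locally finite sum $\sum\pm b_E$ over disjoint slabs belongs to $G^r(\omega)$. If $\omega$ is not admissible, then $h=\sum_\kk b_{Q_\kk}$ is a member of the class with $I(h)=\infty$.
\end{remark}

Call a proposal \emph{moderate} if there is $K'$ such that $\sup_{\wQ_\kk}g\le K'\inf_{\wQ_\kk}g$ for all $\kk$. This holds whenever $|\partial_j\log g|\le C\br{x_j}$ for all $j$, and in particular for products of normal or $t$ densities.

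\begin{theorem}\label{thm:proposal}
Let $\omega$ be an admissible $K$-envelope and $g$ a proposal.

\noindent(I) Every $(g,n)$-rule $A$ satisfies $\sup_{h\in G^r(\omega)}\Var(A(h))\gtrsim\Sigma_n(g)$.

\noindent(II) If $g$ is moderate, then $\Sigma_n(g)\asymp V_n(g)$ and $\widehat I_{n,g}$ is a $(g,Cn)$-rule. Here $C$ and the implied constants may also depend on $K'$.
\end{theorem}

\begin{proof}
(I) Cut each $Q_\kk$ into $m=1+\lfloor4np_\kk\rfloor$ slabs. At least $m/2$ of them satisfy $n\int_Eg\le q$, where $q=2np_\kk/m<1/2$. Call these slabs good. The variable $A(b_E)$ vanishes unless a node falls in $E$, and for a good slab this has probability at most $q$. Unbiasedness and the Cauchy--Schwarz inequality give $I(b_E)^2\le q\,\E[A(b_E)^2]$, so $\Var(A(b_E))\ge I(b_E)^2/(2q)$. Summing over the good slabs of $Q_\kk$,
\[
\sum_E\Var(A(b_E))\gtrsim m\cdot w_\kk^2m^{-2r-2}\cdot\frac m{np_\kk}\asymp w_\kk^2\,\theta(np_\kk).
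\]
We may assume that all these variances are finite. For any finite family of good slabs, the average of $\Var(A(\sum_E\pm b_E))$ over all choices of signs is $\sum_E\Var(A(b_E))$, because the covariances cancel. Some choice of signs attains at least the average. Letting the family increase proves (I).

(II) On $\wQ_\kk$ we now have $g\asymp p_\kk/\vol(Q_\kk)$, so \eqref{eq:jensen} gives $\Sigma_n\asymp V_n$. Adjacent cells have comparable masses. Either all cells are light or some light cell is adjacent to a heavy one. In both cases $nP\gtrsim1$, and so $m_0\lesssim nP$. For heavy and light $\kk$ alike, the nodes belonging to $\kk$ therefore have intensity $\lesssim np_\kk/\vol(\wQ_\kk)\asymp ng$ on $\wQ_\kk$. At most $2^d$ boxes overlap at any point, which proves (II).
\end{proof}

\begin{remark}
Since $V_{Cn}(g)\asymp V_n(g)$, Theorems~\ref{thm:upper} and~\ref{thm:proposal} show that, for a moderate proposal, $V_n(g)$ is the order of the smallest worst case variance among $(g,Cn)$-rules. No choice of point set or weights improves on it.
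\end{remark}

\subsection{The minimax error}

For an admissible $\omega$ and $\tau>0$, let
\begin{equation}\label{eq:rho}
\rho_\tau=\min\Big\{\Big(\frac\psi\tau\Big)^{1/(r+1)},\ \frac\psi{\tau\,\Pi^r}\Big\},\qquad N(\tau)=\int_{\R^d}\rho_\tau<\infty .
\end{equation}
For $\lambda\ge1$ we have
\begin{equation}\label{eq:scale}
\lambda^{1/(r+1)}N(\tau)\le N(\tau/\lambda)\le\lambda N(\tau).
\end{equation}
So $N$ is a continuous decreasing bijection of $(0,\infty)$. Define $\tau_n$ by $N(\tau_n)=n$, and define the proposal $g_n^*=\rho_{\tau_n}/n$. By \eqref{eq:scale}, $N(\tau)\asymp n$ implies $\tau\asymp\tau_n$.

\begin{theorem}\label{thm:minimax}
Let $\omega$ be an admissible $K$-envelope. For all $n\ge1$,
\[
e_n(G^r(\omega))\asymp\sqrt n\,\tau_n ,
\]
and the unbiased estimator $\widehat I_{n,g_n^*}$ attains this order.
\end{theorem}

\begin{proof}
Write $\rho=\rho_{\tau_n}=ng_n^*$. By \eqref{eq:rho}, $\psi/\tau_n=\max\{\rho^{r+1},\rho\,\Pi^r\}\le\rho(\Pi+\rho)^r$. Hence $V_n(g_n^*)\le\tau_n^2\int\rho=n\tau_n^2$, and Theorem~\ref{thm:upper} gives the upper bound.

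For the lower bound, note that $\rho_\tau=\Pi\min\{z^{1/(r+1)},z\}$ with $z=\psi\,\Pi^{-r-1}/\tau$. By \eqref{eq:cell},
\[
N(\tau)\asymp\widetilde N(\tau):=\sum_{w_\kk\ge\tau}(w_\kk/\tau)^{1/(r+1)}+\sum_{w_\kk<\tau}w_\kk/\tau .
\]
The function $\widetilde N$ also satisfies \eqref{eq:scale}. We can therefore choose $\tau$ with $\widetilde N(\tau)=4n+1$, and then $\tau\asymp\tau_n$.

Cut each cell with $w_\kk\ge\tau$ into $\lfloor(w_\kk/\tau)^{1/(r+1)}\rfloor\ge\frac12(w_\kk/\tau)^{1/(r+1)}$ slabs. By Lemma~\ref{lem:bump}, each slab has $I(b_E)\gtrsim\tau$. Next list the cells with $w_\kk<\tau$ and form consecutive groups, closing a group as soon as its total weight reaches $\tau$. A closed group is finite and has weight in $[\tau,2\tau)$, and the cells left over have total weight at most $\tau$. So there are at least $\frac12(\sum_{w_\kk<\tau}w_\kk/\tau-1)$ closed groups. The sum of the $b_{Q_\kk}$ over a closed group also has integral $\gtrsim\tau$.

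This produces at least $(\widetilde N(\tau)-1)/2=2n$ functions. Keep $2n$ of them, say $b_1,\dots,b_{2n}$. They have disjoint supports, satisfy $I(b_i)\ge c\tau$, and all their signed sums lie in $G^r(\omega)$.

We finish as in \cite{bakh}. Let $h=\sum_i\epsilon_ib_i$ with independent uniform signs, and fix the internal randomness of an algorithm. Whenever it evaluates $h$ in the support of $b_i$, reveal $\epsilon_i$. The revealed signs determine its output. Conditionally on them, at least $n$ signs remain independent and uniform, so the conditional mean squared error is at least $nc^2\tau^2$. Averaging over the internal randomness shows that some choice of signs has RMSE at least $c\sqrt n\,\tau$.
\end{proof}

For the envelopes $\omega_M$ we can evaluate $\tau_n$ uniformly in $M$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:tau}
Let $\omega=\omega_M$ with $1/4\le M\le1/2$, and assume $r\ge2$ if $M=1/2$. Then $\sqrt n\,\tau_n\asymp\mathcal R(n,M)$ for all $n\ge1$, with constants depending only on $d$ and $r$.
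\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<M\le1/2$, and assume $r\ge2$ if $M=1/2$. There are $c,C>0$, depending only on $d$ and $r$, such that for all $n\ge1$,
\[
c\,\mathcal R(n,M)\le e_n(G^r(\omega_M))\le C\,\mathcal R(n,M),
\]
where $\mathcal R$ is given by \eqref{eq:rate}. The upper bound is attained by the unbiased estimator $\widehat I_{n,g_n^*}$, with $g_n^*$ computed from $\omega_{\max\{M,1/4\}}$. In particular:

\noindent(I) If $M<1/2$ and $n\ge(1-2M)^{-d}$, then
\[
e_n(G_e(M,B,2))\asymp B\,(1-2M)^{-d}\,n^{-3/2}.
\]
(II) If $r\ge2$ and $n\ge2$, then
\[
e_n(G^r(\omega_{1/2}))\asymp n^{-r/2}(\log n)^{(d-1)(r+1)/2}.
\]
\end{theorem}

\begin{proof}
For $M\ge1/4$, $\omega_M$ is a $2$-envelope, and Theorem~\ref{thm:minimax} and Lemma~\ref{lem:tau} apply. For $M\le1/4$ we have $n_*\le2^d$, so $\mathcal R(n,M)\asymp n^{-r-1/2}$. The upper bound then follows from $G^r(\omega_M)\subset G^r(\omega_{1/4})$. For the lower bound, cut $Q_{\boldsymbol0}=[0,1)^d$ into $2n$ slabs. Since $\inf_{Q_{\boldsymbol 0}}\omega_M=1$, the functions $b_E$ do not depend on $M$, and $I(b_E)\asymp n^{-r-1}$. The last paragraph of the proof of Theorem~\ref{thm:minimax} gives $e_n\gtrsim n^{-r-1/2}$.
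\end{proof}

\begin{remark}
In the excluded cases, namely $M>1/2$, or $M=1/2$ with $r=1$, the class contains functions with infinite expectation by Remark~\ref{rem:adm}. The theorem thus covers every $M>0$ for which the problem is defined.
\end{remark}

\subsection{Choosing the proposal}\label{sec:choice}

We next ask which envelopes and which fixed proposals allow the rate $n^{-r-1/2}$. Put
\[
Z=\int_{\R^d}\psi^{1/(r+1)},\qquad J(g)=\int_{\R^d}\frac{\psi^2}{g^{2r+1}} .
\]

\begin{corollary}\label{cor:crit}
Let $\omega$ be an admissible $K$-envelope.

\noindent(I) $e_n(G^r(\omega))=O(n^{-r-1/2})$ if and only if $Z<\infty$.

\noindent(II) For every proposal, $\sup_{h\in G^r(\omega)}\Var(\widehat I_{n,g}(h))\lesssim J(g)\,n^{-2r-1}$. If $g$ is moderate and $J(g)=\infty$, no sequence of $(g,n)$-rules has worst case variance $O(n^{-2r-1})$ on $G^r(\omega)$.

\noindent(III) If $Z<\infty$, the minimum of $J$ is $Z^{2r+2}$, attained at $g=\psi^{1/(r+1)}/Z$.
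\end{corollary}

\begin{proof}
By monotone convergence, $\tau^{1/(r+1)}N(\tau)\uparrow Z$ as $\tau\downarrow0$. So $n^{r+1}\tau_n\to Z^{r+1}$, and (I) follows from Theorem~\ref{thm:minimax}. Likewise $n^{2r+1}V_n(g)\uparrow J(g)$, and (II) follows from Theorems~\ref{thm:upper} and~\ref{thm:proposal}. For (III), Jensen's inequality gives $J(g)=\int(\psi^{1/(r+1)}/g)^{2r+2}g\ge Z^{2r+2}$, with equality for the stated $g$.
\end{proof}

\begin{remark}
For $\omega=e^{|\x|^2/2}(1+|\x|^2)^{-a/2}$, the condition in (I) is $a>d(r+1)$. The rate $n^{-3/2}$ therefore extends to $r=1$, $a>2d$, an envelope that grows faster than every $\omega_M$ with $M<1/2$.
\end{remark}

\begin{remark}
Let $\omega=\omega_M$ with $0<M<1/2$. For any product of $t$ densities, $1/g$ grows polynomially and $J(g)<\infty$. One estimator, chosen without knowledge of $M$ or $r$, then has RMSE $O(n^{-r-1/2})$ on each of these classes. For $r=1$ this removes the factor $(\log n)^{(\nu+2)d}$ and the restriction $\nu_j\ge3$ from \eqref{eq:owh}.

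Polynomial tails are not needed. The proposal $\mathcal N(0,\sigma^2I_d)$ allows the rate $n^{-r-1/2}$ if and only if $\sigma^2(1-2M)>r+1/2$. The minimizer in (III) is normal with
\[
\sigma^2=\frac{r+1}{1-2M},
\]
and $Z\asymp(1-2M)^{-d/2}$. This proposal thus attains \eqref{eq:rate} uniformly over $1/4\le M<1/2$ and $n\ge n_*$.

Without IS, that is for $g=\varphi$, restrict the integral $V_n$ to the shell $1\le n\varphi\le e$. For large $n$ the shell has volume $\gtrsim(\log n)^{-1/2}$, and on it $\psi\asymp n^{-1+2M}$ and $\Pi\lesssim(\log n)^{d/2}$. By Theorem~\ref{thm:proposal}, every $(\varphi,n)$-rule has worst case RMSE at least $n^{-1+2M-o(1)}$, whatever the smoothness.
\end{remark}

The proposals in the last remark have independent components. At the critical growth this is no longer enough.

\begin{theorem}\label{thm:product}
Let $\omega=\omega_{1/2}$ and $d,r,n\ge2$. If $g(\x)=\prod_jg_j(x_j)$ is any product proposal, possibly depending on $n$, then every $(g,n)$-rule has worst case RMSE on $G^r(\omega)$
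\[
\gtrsim\ n^{-r/2}(\log n)^{(dr+d-1)/2}\asymp(\log n)^{r/2}\,e_n(G^r(\omega)).
\]
This order is attained by $\widehat I_{n,g}$ for a moderate product proposal with $K'$ depending only on $d$.
\end{theorem}

\begin{proof}
Here $\psi$ is constant, so $w_\kk^2\asymp\Pi(\kk)^{-r-1}$. Choose an integer $s\ge1$ with $2^s\asymp n/(\log n)^d$, so that $s\asymp\log n$. By Theorems~\ref{thm:upper}, \ref{thm:proposal} and~\ref{thm:main}, it suffices to compare $\Sigma_n(g)$ with $2^{-rs}s^{d-1}$.

For the lower bound, let $\pi_j(i)$ be the mass that the density $g_j$ gives to $[t_{2^i},t_{2^{i+1}})$, $i\ge0$. Then $\sum_i\pi_j(i)\le1$. Let $\mathcal A$ be the set of nonnegative integer vectors $\boldsymbol a$ with $\sum_ja_j=s$. For $\boldsymbol a\in\mathcal A$, the $2^s$ cells with $2^{a_j}\le k_j<2^{a_j+1}$ for all $j$ have total mass $\prod_j\pi_j(a_j)$. By convexity of $\theta$, their contribution to $\Sigma_n(g)$ is
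\begin{equation}\label{eq:block}
\gtrsim 2^{-rs}\,\theta\Big(n2^{-s}\prod_j\pi_j(a_j)\Big).
\end{equation}
If $\boldsymbol a$ is uniform on $\mathcal A$, each value of $a_j$ has probability at most $\binom{s+d-2}{d-2}/\binom{s+d-1}{d-1}\le d/s$. So the mean of $\pi_j(a_j)$ is at most $d/s$. By Markov's inequality, at least half of the elements of $\mathcal A$ have $\pi_j(a_j)\le2d^2/s$ for all $j$. For these, the argument of $\theta$ in \eqref{eq:block} is $\lesssim1$. Since $\#\mathcal A\asymp s^{d-1}$, we obtain $\Sigma_n(g)\gtrsim2^{-rs}s^{d-1}$.

For the upper bound, let each $g_j$ be constant on every $[t_i,t_{i+1})$, with mass there proportional to $\br i^{-1}\min\{1,(n/\br i)^{1/2}\}$. This proposal is moderate with $K'$ depending only on $d$, and the normalizing sum is $\asymp\log n$. Since $\prod_j\max\{1,\br{k_j}/n\}\le\max\{1,\Pi(\kk)/n\}$ and $n\gtrsim2^s$,
\[
np_\kk\gtrsim\min\{y,y^{3/2}\},\qquad y=2^s/\Pi(\kk).
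\]
There are $\lesssim2^i(1+i)^{d-1}$ indices with $2^i\le\Pi(\kk)<2^{i+1}$. As $r>3/2$,
\[
\Sigma_n(g)\lesssim\sum_{0\le i\le s}(1+i)^{d-1}2^{-ri}2^{-(2r+1)(s-i)}+\sum_{i>s}(1+i)^{d-1}2^{-ri}2^{3(i-s)/2}\lesssim2^{-rs}s^{d-1}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the randomized minimax error for the fast growth classes of \cite{owh} and for their analogues of higher smoothness, uniformly in the growth parameter. The rate $n^{-r-1/2}$ begins at $n\asymp(1-2M)^{-d}$, and from there on a wide normal proposal is optimal in order. At $M=1/2$ with $r\ge2$ the exponent falls to $r/2$, and for $d\ge2$ the optimal order requires a proposal with dependent components. The results are theoretical and concern fixed dimension. We have not tracked the dependence of the constants on $d$, and we have not counted the cost of computing the cell masses or generating the lattice points.

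\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Put $\delta=1-2M$, $L=1+\log(1/\delta)$ and $H=dL=d+\log n_*$, with $L=H=\infty$ if $\delta=0$. Write $\tau=(2\pi)^{-d/2}e^{-(r+1)s/2}$ with $s\in\R$.

\emph{Step 1: reduction to a cube.} In \eqref{eq:rho} substitute $\br{x_j}=e^{u_j/2}$, and write $\|\uu\|=\sum_ju_j$. Let
\[
\zeta(t)=\min\{e^{t/2},e^{-(r-1)t/2}\},\qquad \Gamma(\uu)=\exp\Big\{-\frac\delta2\sum_j(e^{u_j/2}-1)^2\Big\}\le1 .
\]
Since $\psi\,\Pi^{-r-1}/\tau=e^{(r+1)(s-\|\uu\|)/2}\,\Gamma(\uu)$, we obtain
\[
\int_{[0,\infty)^d}\zeta(\|\uu\|-s)\,\Gamma\,d\uu\le e^{-s}N(\tau)\le\int_{[0,\infty)^d}\zeta(\|\uu\|-s)\,\Gamma^{1/(r+1)}\,d\uu .
\]
We claim that
\begin{equation}\label{eq:NA}
N(\tau)\asymp e^sA_L(s),\qquad A_L(s):=\int_{[0,L)^d}\zeta(\|\uu\|-s)\,d\uu .
\end{equation}
This is clear if $\delta=0$, so let $\delta>0$. On $[0,L)^d$ we have $\Gamma\ge e^{-ed/2}$, which gives the lower bound. If $\max_ju_j\ge L+i$ with $i\ge0$, then $\Gamma^{1/(r+1)}\le\exp\{-ce^i\}$ for some $c=c(r)>0$. The dilation from $[0,L)^d$ onto $[0,L+i)^d$ has Jacobian at most $e^{di}$ and changes $\|\uu\|$ by at most $di$. Since $\log\zeta$ is $(r/2)$-Lipschitz, $A_{L+i}\le e^{di(1+r/2)}A_L$. Therefore
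\[
e^{-s}N(\tau)\le A_L(s)+\sum_{i\ge0}\exp\{-ce^i\}A_{L+i+1}(s)\lesssim A_L(s).
\]

\emph{Step 2: the size of $A_L$.} Let $a(s)=1+\min\{s,H-s\}$ and $s_+=\max\{s,0\}$. We show that
\begin{equation}\label{eq:A}
A_L(s)\asymp\begin{cases}
e^{(H-s)/2}, & s\ge H,\\
a(s)^{d-1}, & 0\le s\le H,\ r\ge2,\\
(1+H-s_+)^d, & s\le H,\ r=1.
\end{cases}
\end{equation}
For $s\ge H$, direct integration gives $A_L(s)=e^{-s/2}(2e^{L/2}-2)^d$, which is the first case.

For the other cases, write $A_L(s)=\int_0^H\zeta(t-s)\mu(t)\,dt$, where $\mu$ is the density of $\|\uu\|$ under Lebesgue measure on the cube. Then
\[
\mu(t)\asymp\min\{t,H-t\}^{d-1},\qquad 0<t<H .
\]
Indeed, $\mu(t)=t^{d-1}/(d-1)!$ for $t<L$, which settles the cases $L=\infty$ and $d=1$. Otherwise scale to $L=1$, where $\mu$ is symmetric about $d/2$ and is continuous and positive on $(0,d)$.

Let $0\le s\le H$. Consider the interval $[s+\frac18,s+\frac14]$ if $s\le H/2$, and $[s-\frac14,s-\frac18]$ otherwise. As $H\ge1$, we have $\min\{t,H-t\}\ge a(s)/8$ on this interval. Hence $A_L(s)\gtrsim a(s)^{d-1}\ge1$ for every $r$. Also $\mu(t)\lesssim a(s)^{d-1}\br{t-s}^{d-1}$ for all $t$. If $r\ge2$, then $\zeta(t)\le e^{-|t|/2}$, and the second case follows.

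If $r=1$, the range $t\le s$ contributes $\lesssim a(s)^{d-1}\le(1+H-s)^d$ in the same way. The range $t\ge s$ contributes $\int_s^H\mu\asymp(H-s)^d$. Together with $A_L(s)\gtrsim1$, this proves the third case for $s\ge0$. For $s<0$ we have $A_L(s)=L^d\asymp(1+H)^d$.

\emph{Step 3: solving for $\tau_n$.} By \eqref{eq:scale} and \eqref{eq:NA}, any $s$ with $e^sA_L(s)\asymp n$ gives $\tau_n\asymp e^{-(r+1)s/2}$. Put $\lambda=\log n$.

If $\lambda\ge H$, take $s=2\lambda-H\ge H$. By \eqref{eq:A}, $e^sA_L(s)\asymp n$, so $\sqrt n\,\tau_n\asymp n_*^{(r+1)/2}n^{-r-1/2}$.

If $\lambda<H$ and $r\ge2$, put $\ell=a(\lambda)$ and $s=(\lambda-(d-1)\log\ell)_+$. Since $\ell\le1+\lambda$, the number $\lambda-(d-1)\log\ell$ is bounded below, so $e^s\asymp n\ell^{1-d}$. From $a(s)\ge1$ and $|a(s)-\ell|\le(d-1)\log\ell$ we get $a(s)\asymp\ell$. Thus $e^sA_L(s)\asymp n$, and $\sqrt n\,\tau_n\asymp n^{-r/2}\ell^{(d-1)(r+1)/2}$.

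If $\lambda<H$ and $r=1$, put $\ell=1+H-\lambda$ and $s=\lambda-d\log\ell$. Then $\ell\le1+H-s_+\le\ell+d\log\ell$. Thus $e^sA_L(s)\asymp n$, and $\sqrt n\,\tau_n\asymp n^{-1/2}\ell^d$.

Since $H=d+\log n_*$, these expressions are $\asymp\mathcal R(n,M)$ for $n<n_*$ and for $n\ge e^dn_*$. In the remaining range, $\ell\asymp1$ and $n^{-r/2}\asymp n_*^{(r+1)/2}n^{-r-1/2}$, so the same conclusion holds.
\end{proof}

\end{document}
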